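# The exact prediction rate of weighted M-estimators in functional logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rates for robust estimators in functional logistic regression carry a logarithmic factor, which has been attributed to the infinite dimension of the covariates. For the weighted M-estimators of Boente and Valdora, we show that the factor has a different origin, and we determine it. With $n$ observations and $k$ basis functions, the squared error of the predicted probabilities is bounded, up to a constant, by the approximation error plus $k\ell/n$. Here $\ell\le\log(en/k)$ is an extreme quantile of the true logit, and nothing is assumed about the covariates. Conversely, for every piecewise smooth loss in this family and every unbounded distribution of the true logit, there are covariates on which all minimizers of the unweighted criterion have an error of this order. The worst-case factor is thus bounded exactly when the true probabilities stay away from 0 and 1. It has order $\sqrt{\log(n/k)}$ for a normal logit and $\log(n/k)$ for exponential tails. We also obtain a rate for the robust BIC, and show that a fraction $\epsilon$ of outliers can cost order $\epsilon$ whatever the weights.

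**Keywords:** Bianco–Yohai estimator; Functional Data Analysis; Oracle Inequalities; Robust Estimation

**AMS Subject Classification:** 62F35; 62G20; 62J12

## 1 Introduction

A binary outcome often has to be predicted from a curve. In the functional logistic model, one observes independent copies $(y_i,X_i)$, $1\le i\le n$, of a pair $(y,X)\in\{0,1\}\times L^2([0,1])$ with
$$\mathbb P(y=1\mid X)=F(\eta_0(X)),\qquad \eta_0(X)=\alpha_0+\langle X,\beta_0\rangle,\qquad F(t)=\frac1{1+e^{-t}}. \tag{1}$$
We call $\eta_0(X)$ the true logit. Likelihood methods for this model were analysed by Cardot and Sarda (2005) and Müller and Stadtmüller (2005).

Since these methods are sensitive to outliers, Boente and Valdora (2023) minimize the bounded loss of Bianco and Yohai (1996), weighted as in Croux and Haesbroeck (2003), over a $k$-dimensional space of slopes. Let $\pi$ be the weighted root mean square error of the predicted probabilities, and suppose that $\beta_0$ can be approximated at order $k^{-r}$. Under a second moment condition they obtain $\pi=O_{\mathbb P}(n^{-r/(4r+1)})$. For bounded covariates satisfying an identifiability condition, their Corollary 3.5 gives
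$$\pi=O_{\mathbb P}\big(n^{-r/(2r+1)}\sqrt{\log n}\big). \tag{2}$$
Kalogridis (2023) finds the same logarithm for penalized divergence estimators, also with bounded covariates. Both papers ascribe it to the infinite dimension of $X$.

For Euclidean covariates with an arbitrary distribution, Baraud and Chen (2020) bound the squared Hellinger risk of their rho-estimators by $k\log(en/k)/n$. Chardon, Lerasle and Mourtada (2024) give sharp bounds for maximum likelihood under Gaussian and other regular designs. Chardon, Pathak and Zhivotovskiy (2026) show that the log-likelihood ratio has worst-case order $k\log(en/k)$. These results do not determine the error of an estimator that minimizes a bounded loss.

This paper asks what the logarithm in (2) measures. The answer is the size of the largest true logits, and it is exact for each unbounded distribution of $\eta_0(X)$. In particular, the logarithm is unnecessary under the hypotheses of (2). On the other hand, (2) remains valid under a second moment condition alone, and in that generality it cannot be improved for the same choice of $k$.

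The upper bound rests on a count of the possible sets of large coordinates of a vector in a subspace. Clarkson, Wang and Woodruff (2019) confine such coordinates to one small set, which here would leave a factor $\log k$. We remove it by combining volumetric spanners (Hazan and Karnin, 2016; Bhaskara, Mahabadi and Vakilian, 2023) with a perceptron-type argument, as in Zhang (2002). The symmetrization follows Liang, Rakhlin and Sridharan (2015).

The lower bound uses the coupon collector effect known from noiseless classification (Auer and Ortner, 2007; Bousquet et al., 2020). Its new ingredient is that a bounded loss is concave somewhere, and this concavity pushes every minimizer into a region that the sample has missed.

Section 2 recalls the estimators, Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

## 2 The estimators

### 2.1 Weighted M-estimators on a sieve

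Let $\rho:[0,\infty)\to\mathbb R$ have derivative $\psi$, and let $G(p)=\int_0^p\psi(-\log v)\,dv$. The Bianco–Yohai loss is
$$\phi(y,t)=\rho\big(-y\log F(t)-(1-y)\log F(-t)\big)+G(F(t))+G(F(-t)).$$
For $1\le k\le n$, let $\mathcal M_k$ be any $k$-dimensional subspace of $L^2([0,1])$ and put $\Theta_k=\mathbb R\times\mathcal M_k$. For $\theta=(\alpha,\beta)$ write $\eta_\theta(X)=\alpha+\langle X,\beta\rangle$. Given a weight function $w$, define
$$L_n(\theta)=\frac1n\sum_{i=1}^n w(X_i)\,\phi\big(y_i,\eta_\theta(X_i)\big).$$
The infimum need not be attained, so $\widehat\theta_k$ denotes any measurable element of $\Theta_k$ with
$$L_n(\widehat\theta_k)\le\inf_{\Theta_k}L_n+n^{-2}. \tag{3}$$

A sample is *$\epsilon$-contaminated* if at most $\epsilon n$ observations have been replaced by arbitrary pairs, which may depend on the original sample. The estimators are then computed from the modified data. Unless stated otherwise, $\epsilon=0$.

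### 2.2 Selecting the dimension

Given $\mathcal K\subset\{1,\dots,n\}$ and a penalty, let $\widehat k$ minimize $L_n(\widehat\theta_k)+\mathrm{pen}(k)$ over $\mathcal K$. The robust BIC of Boente and Valdora corresponds to $\mathrm{pen}(k)=k\log n/n$.

## 3 Consistency results

We use the following assumptions.

- **A1** $\rho$ is bounded and continuously differentiable, $\rho(0)=0$, and $\psi$ is bounded.
- **A2** $\psi\ge0$, and $\psi\ge A_0>0$ on $(0,\log2)$.
- **A3** $w$ is a non-random measurable function with values in $[0,1]$.
- **A4** $\psi$ is continuously differentiable outside a finite set.

Let $\tau(t)=\min(1,t^2)$. The errors in the probabilities and, after truncation, in the logits are
$$\pi^2(\theta)=\mathbb E\big\{w\,[F(\eta_\theta)-F(\eta_0)]^2\big\},\qquad \bar\pi^2(\theta)=\mathbb E\big\{w\,\tau(\eta_\theta-\eta_0)\big\},$$
where the expectations are over a new covariate $X$. Define
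$$a_k=\inf_{\theta\in\Theta_k}\bar\pi^2(\theta),\qquad \Gamma_k=\max\Big\{1,\ \sup_{\theta\in\Theta_k}\frac{\bar\pi^2(\theta)}{\pi^2(\theta)+k/n}\Big\}.$$
Thus $a_k$ is the approximation error and $\Gamma_k\le n/k$ compares the two distances. Like the capacity function in Giné and Koltchinskii (2006), it enters the rate only through its logarithm.

**Theorem 3.1.** *Assume A1–A3 and let the sample be $\epsilon$-contaminated. There are constants $C,C_1$, depending only on $\rho$, such that for each $x\ge1$ the following hold with probability at least $1-e^{-x}$.*

*(a) For every $k\le n$,*
$$\pi^2(\widehat\theta_k)\le C\Big\{a_k+\frac{k\log(e\Gamma_k)}n+\epsilon+\frac xn\Big\}.$$

*(b) If $\mathrm{pen}(k)\ge C_1k\log(e\Gamma_k)/n$ on $\mathcal K$, then*
$$\pi^2(\widehat\theta_{\widehat k})\le C\Big\{\min_{k\in\mathcal K}\,[a_k+\mathrm{pen}(k)]+\epsilon+\frac xn\Big\}.$$

To bound $\Gamma_k$, define for $u\ge1$
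$$\ell(u)=\inf\big\{b\ge1:\ u\,\mathbb E\big[w\,\mathbf 1\{|\eta_0|>b\}\big]\le e^b\big\}.$$
This function is nondecreasing and $\ell(u)\le\max(1,\log u)$. When $w\equiv1$ it depends only on the distribution of the true logit.

**Proposition 3.2.** *Assume A3.*

*(a) For every distribution of $X$, $\log(e\Gamma_k)\le C\ell(n/k)$ with a universal constant $C$.*

*(b) If $X$ is Gaussian and $\mathbb Ew(X)\ge w_0>0$, then $\pi^2(\theta)\ge c\min\{1,\mathbb E(\eta_\theta-\eta_0)^2\}$ for all $\theta$, and $\Gamma_k\le C$. Here $c$ and $C$ depend only on $w_0$ and the distribution of $\eta_0(X)$.*

The next theorem shows that, when only the distribution of the true logit is specified, $\ell$ cannot be replaced by anything of smaller order.

**Theorem 3.3.** *Assume A1, A2 and A4. Let $w\equiv1$, $\alpha_0=0$ and $\|\beta_0\|=1$, and let $H$ be any distribution on $\mathbb R$ with unbounded support. There are $c,u_0>0$, depending only on $\rho$ and $H$, with the following properties.*

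*(a) Let $k\ge6$, $n\ge u_0k$ and $\beta_0\in\mathcal M_k$. There is a distribution of $X$, with $\eta_0(X)\sim H$ and $\|X\|\le|\eta_0(X)|+1$, such that with probability at least $c$ every solution of (3) satisfies*
$$\pi^2(\widehat\theta_k)\ge c\,\frac kn\,\ell\Big(\frac nk\Big).$$

*(b) If $k_n\to\infty$, $k_n/n\to0$ and $\beta_0\in\mathcal M_{k_n}$ for all $n$, then a single such distribution works for infinitely many $n$.*

In this theorem $a_k=0$, so the upper and lower bounds match. For $w\equiv1$ they give the following worst-case orders of $\pi^2$.

| True logit | Stochastic error |
|---|---|
| bounded | at most $k/n$ |
| normal | exactly $(k/n)\sqrt{\log(n/k)}$ |
| exponential or heavier tails | exactly $(k/n)\log(n/k)$ |

**Remark 3.1 (Comments on assumptions).** A1 and A2 are assumptions A1 and A3 of Boente and Valdora. A4 is used only in Theorem 3.3. All three hold for the Croux–Haesbroeck loss, $\psi(t)=\exp(-\sqrt{\max(t,c)})$, and for the divergence losses of Basu et al. (1998), which include least squares.

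The upper bounds require no moments, no identifiability condition and no consistency of the estimated slope. The condition $\beta_0\in\mathcal M_k$ in Theorem 3.3 holds for a constant slope with spline, polynomial or Fourier bases. The covariates constructed there give positive mass to hyperplanes.

### 3.1 Rates of convergence

**Corollary 3.4.** *Assume A1–A3, $\mathbb Ew(X)>0$, $\mathbb E\{w(X)\|X\|^2\}<\infty$ and $\inf_{\beta\in\mathcal M_k}\|\beta-\beta_0\|=O(k^{-r})$ for some $r>0$. Let $k_n\asymp n^{1/(2r+1)}$.*

*(a) We have $\pi(\widehat\theta_{k_n})=O_{\mathbb P}\big(n^{-r/(2r+1)}\sqrt{\ell(n)}\big)$. In particular, (2) holds.*

*(b) If $\eta_0(X)$ is almost surely bounded on $\{w>0\}$, or if $X$ is Gaussian, then $\pi(\widehat\theta_{k_n})=O_{\mathbb P}(n^{-r/(2r+1)})$.*

*(c) If $\mathbb E\{we^{t|\eta_0|}\}<\infty$ for all $t>0$, the robust BIC over $4\le k\le n$ gives $\pi(\widehat\theta_{\widehat k})=O_{\mathbb P}\big((\log n/n)^{r/(2r+1)}\big)$.*

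Part (b) covers bounded covariates, and also arbitrary covariates when $w$ vanishes outside a ball. The rate in (c) is faster than (2) and requires no knowledge of $r$. Theorem 3.3(b) with a Laplace distribution $H$ shows that (2) is sharp for $k_n\asymp n^{1/(2r+1)}$, even when $\|X\|$ has an exponential moment.

### 3.2 The effect of contamination

In fixed dimension, weights are used to bound the influence function, so one might hope that they reduce the term $\epsilon$ in Theorem 3.1 to $\epsilon^2$. They do not, even for Gaussian curves.

**Theorem 3.5.** *Assume A1–A3. Let $X$ be Gaussian with an injective covariance operator and let $\beta_0\in\mathcal M_{k_n}$. The weight function may depend on $n$, provided that $\mathbb Ew(X)\ge w_0>0$. Suppose that $\epsilon_n\to0$, $\epsilon_nk_n\to\infty$ and $k_n/n=o(\epsilon_n)$. Then there are $c>0$ and an $\epsilon_n$-contamination, consisting only of copies of genuine observations, such that*
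$$\mathbb P\big(\pi^2(\widehat\theta_{k_n})\ge c\,\epsilon_n\big)\to1.$$

This is related to the growth with dimension of the contamination sensitivity of locally linear estimators, established by He and Simpson (1993).

## 4 Conclusion

The logarithm in the rate of these estimators comes from covariates at which the response is almost deterministic. Weights with bounded support remove it from the weighted error, although they do not improve the order of the worst-case effect of outliers.

The lower bounds concern these estimators with a prescribed dimension, and are not minimax bounds. All results refer to global minimizers and non-random weights. Local minimizers and weights estimated from the sample remain to be studied.

## A Appendix

The letters $c,C$ denote positive constants that may change from line to line. Besides Dudley's entropy integral, we use three standard facts.

- **(F1)** As $s$ ranges over a subspace of $\mathbb R^N$ of dimension at most $t$, where $1\le t\le N$, the set $\{i:s_i>2\}$ takes at most $(eN/t)^t$ values (Sauer's lemma).
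- **(F2)** A VC-subgraph class of index at most $v$, bounded by 1, has $L^2(Q)$ covering numbers at most $(C/\delta)^{Cv}$ for every probability $Q$ and $0<\delta<1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).
- **(F3)** Let $\sigma$ be a vector of independent random signs, and let $Z=\sup_g|\langle\sigma,g\rangle|$ over a set of vectors of norm at most $r$. Then $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(8r^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

### A.1 Some preliminary results

**Lemma A.1.** *Let $V\subset\mathbb R^n$ be a subspace of dimension at most $d$, and let $m\ge1$ be an integer. There is a family $\mathcal A$ of subsets of $\{1,\dots,n\}$, with $\log|\mathcal A|\le Cd\log(em)$, such that for every $f\in V$ with $\sum_i\tau(f_i)\le md$ some $A\in\mathcal A$ satisfies*
$$\{i:|f_i|>3\}\subset A\subset\{i:|f_i|>1\}. \tag{4}$$

*Proof. Step 1.* We split the indices into successive blocks of size at most $2d$ with the following property. If $i$ lies in a block later than $D$, there is $c_i\in\mathbb R^D$ with $\|c_i\|\le1$ and $f_i=\langle c_i,f|_D\rangle$ for all $f\in V$.

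If at most $2d$ indices remain, they form the last block. Otherwise write $f_i=x_i^{\mathsf T}b$ on the remaining indices, where the $x_i$ span $\mathbb R^{d'}$ and $d'\le d$. The case $d'=0$ is trivial. Choose $D$ of size $2d$ to maximize $\det\Sigma$, where $\Sigma=\sum_{j\in D}x_jx_j^{\mathsf T}$.

For a remaining $i\notin D$, put $\Sigma'=\Sigma+x_ix_i^{\mathsf T}$. Deleting $j\in D\cup\{i\}$ multiplies $\det\Sigma'$ by $1-x_j^{\mathsf T}\Sigma'^{-1}x_j$. The $2d+1$ numbers $x_j^{\mathsf T}\Sigma'^{-1}x_j$ sum to $d'$, and by maximality the one with $j=i$ is the smallest. It is therefore below $1/2$, and the Sherman–Morrison formula gives $x_i^{\mathsf T}\Sigma^{-1}x_i\le1$. Take $c_i=(x_j^{\mathsf T}\Sigma^{-1}x_i)_{j\in D}$.

*Step 2.* Group the blocks, in order, into layers $I_0,I_1,\dots$, where $I_j$ has $m2^j$ blocks and the last layer may be incomplete. Given $f$, set $A\cap I_0=\{i\in I_0:|f_i|>2\}$.

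To define $A$ on a nonempty layer $I_{j+1}$, choose a block $D\subset I_j$ with $\sum_{i\in D}\tau(f_i)\le d2^{-j}$. Use the vectors $c_i$ of this block, and let $c_i$ be the $i$th coordinate vector for $i\in D$. For an index set $E$, let $r_E$ be the component of $f|_D$ orthogonal to $\{c_i:i\in E\}$. Start with $E=\{i\in D:|f_i|>1\}$, so that
$$|E|+\|r_E\|^2\le d2^{-j}.$$
While some $i\in I_{j+1}$ has $|\langle c_i,r_E\rangle|>1$, add it to $E$. Each addition lowers $\|r_E\|^2$ by more than 1, so the inequality is preserved. The process therefore ends with $|E|\le t_j:=\lfloor d2^{-j}\rfloor$.

At that point $s_i=\langle c_i,f|_D-r_E\rangle$ satisfies $|s_i-f_i|\le1$ on $I_{j+1}$. Put $A\cap I_{j+1}=\{i\in I_{j+1}:|s_i|>2\}$. Then (4) holds.

*Step 3.* By (F1), there are at most $(2em)^{2d}$ possibilities for $A\cap I_0$. If $t_j=0$, then $A\cap I_{j+1}$ is empty.

Suppose that $t_j\ge1$ and let $N_j=6dm2^j\ge|D|+|I_{j+1}|$. There are $m2^j$ choices of $D$ and at most $(eN_j/t_j)^{t_j}$ choices of $E$. Given these, $s$ lies in a fixed space of dimension at most $t_j$, so (F1) leaves at most $(eN_j/t_j)^{2t_j}$ sets. Since $N_j/t_j\le12m4^j$,
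$$\log|\mathcal A|\le2d\log(2em)+\sum_{j\ge0}4d\,2^{-j}\log(12em4^j)\le Cd\log(em).\qquad\square$$

Call $T:\mathbb R\to[-1,1]$ *admissible* if it is 1-Lipschitz, vanishes at 0 and is monotone on each of $(-\infty,0]$ and $[0,\infty)$.

**Lemma A.2.** *Let $V$ be as in Lemma A.1, let $T_1,\dots,T_n$ be admissible, and let $0<\delta\le\sqrt d\le R$. The set*
$$\Big\{(T_i(f_i))_{i\le n}:\ f\in V,\ \sum_i\tau(f_i)\le R^2\Big\}$$
*can be covered by $(eR/\delta)^{Cd}$ Euclidean balls of radius $\delta$.*

*Proof.* By Lemma A.1 with $m=\lceil R^2/d\rceil$, it suffices to treat those $f$ that satisfy (4) with one fixed $A$. Then $|A|\le R^2$ and $\sum_{i\notin A}f_i^2\le9R^2$.

Off $A$, the vectors $f$ lie in a ball of radius $3R$ and dimension at most $d$. Since the $T_i$ are 1-Lipschitz, $(CR/\delta)^d$ balls of radius $\delta/2$ cover their images.

On $A$, write $T_i(f_i)=T_i(f_i\vee0)+T_i(f_i\wedge0)$. Up to fixed signs, each summand is a coordinatewise nondecreasing image of $V$, hence VC-subgraph with index at most $Cd$. Apply (F2) to each, with the uniform distribution on $A$ and radius $\delta/(4R)$. $\square$

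**Lemma A.3.** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ and empirical measure $P_n$. Let $V$ be a linear space of measurable functions of dimension at most $d$. Put $g_f(z)=T_z(f(z))$, where the $T_z$ are admissible and measurable in $z$. For $\lambda,\kappa\in(0,1]$, the variable*
$$S=n\sup_{f\in V}\big\{|(P_n-P)g_f|-\lambda Pg_f^2-\kappa P\tau(f)\big\}$$
*satisfies*
$$\mathbb Ee^{cS}\le(e/\kappa)^{Cd}, \tag{5}$$
*where $c$ and $C$ depend only on $\lambda$.*

*Proof.* First fix the $Z_i$. Put $U(f)=nP_n\{\lambda g_f^2+\kappa\tau(f)\}$ and $Y(f)=|\sum_i\sigma_ig_f(Z_i)|$. For $x\ge d$, Lemma A.2 with $R^2=x/\kappa$ and Dudley's integral give
$$\mathbb E_\sigma\sup_{U(f)\le x}Y(f)\le C\sqrt{xd\log\frac{ex}{\kappa d}}.$$
This is at most $x/4$ when $x\ge x_0:=C'd\log(e/\kappa)$, for a large enough $C'$. By (F3), the supremum then exceeds $x/2$ with probability at most $e^{-cx}$.

If $Y(f)-U(f)>x$, and $j\ge0$ is the least integer with $U(f)\le2^jx$, then $Y(f)>2^{j-1}x$. Summing over $j$,
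$$\mathbb P_\sigma\Big(\sup_f\{Y(f)-U(f)\}>x\Big)\le Ce^{-cx}\qquad(x\ge x_0).$$
Hence $\sup_f(Y-U)$ satisfies a bound of the form (5).

Now put $q_f=\{\lambda g_f^2+\kappa\tau(f)\}/4$, which is also an admissible transform of $f$. Write $g_i,q_i$ for the values at $Z_i$, and $g_i',q_i'$ for those at an independent copy. Then $S$ is at most the conditional expectation, given the $Z_i$, of
$$\sup_f\Big\{\Big|\sum(g_i-g_i')\Big|-\sum(q_i+q_i')\Big\}+\sup_f\Big\{2\Big|\sum(q_i-q_i')\Big|-\sum(q_i+q_i')\Big\}.$$
Inserting random signs in the differences does not change the distribution. The result is bounded by two copies each of
$$\sup_f\Big\{\Big|\sum\sigma_ig_i\Big|-\sum q_i\Big\}\quad\text{and}\quad2\sup_f\Big\{\Big|\sum\sigma_iq_i\Big|-\frac12\sum q_i\Big\}.$$
The first part of the proof applies to both, because $q_f/2\ge q_f^2/4+\kappa\tau(f)/16$. The inequalities of Jensen and Hölder give (5). $\square$

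We turn to the loss. As in Boente and Valdora (2023), $\partial_t\phi(y,t)=\{F(t)-y\}\nu(t)$, where
$$\nu(t)=\psi(-\log F(t))F(-t)+\psi(-\log F(-t))F(t).$$
Let $M=\sup\rho$. Under A1 and A2, the function $\nu$ is even and continuous, $A_0F'\le\nu\le\|\psi\|_\infty$, and $\int\nu=2M$. Up to a common additive constant, which we drop,
$$\phi(0,t)=h(t),\qquad\phi(1,t)=h(-t),\qquad h(t)=\int_{-\infty}^tF\nu.$$
The function $h$ is Lipschitz, $h'>0$, and $h$ increases from 0 to $M$. Finally, $|(\log F')'|\le1$ gives
$$|F(t)-F(t_0)|\ge e^{-1}F'(t_0)\min(1,|t-t_0|),\qquad F'(t_0)\ge e^{-|t_0|}/4. \tag{6}$$

**Lemma A.4.** *Assume A1 and A2. Let $y$ be Bernoulli with mean $F(t_0)$, and put $\xi=\phi(y,t)-\phi(y,t_0)$. With constants depending only on $\rho$,*
$$c\{F(t)-F(t_0)\}^2\le\mathbb E\xi\le C\tau(t-t_0),\qquad \mathbb E\xi^2\le C\,\mathbb E\xi.$$

*Proof.* We have $\mathbb E\xi=\int_{t_0}^t\{F(s)-F(t_0)\}\nu(s)\,ds$. The two bounds on $\mathbb E\xi$ follow from the properties of $\nu$; the lower one is also used by Boente and Valdora.

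Put $J=|\int_{t_0}^t\nu|$ and $C_\rho=\max(2M,\|\psi\|_\infty)$. Then $\mathbb E\xi^2=(\mathbb E\xi)^2+F'(t_0)J^2$. The points within $J/(2C_\rho)\le1/2$ of $t_0$ contribute at most $J/2$ to $J$. Applying (6) at the other points gives $\mathbb E\xi\ge F'(t_0)J^2/(4eC_\rho)$. Since $\mathbb E\xi\le2M$, the last claim follows. $\square$

### A.2 Proof of Theorem 3.1, Proposition 3.2 and Corollary 3.4

*Proof of Theorem 3.1.* Let $L_n$ refer to the clean sample, and put $\mathcal E(\theta)=\mathbb E\{L_n(\theta)-L_n(\theta_0)\}$, where $\theta_0=(\alpha_0,\beta_0)$. By Lemma A.4, $c\pi^2\le\mathcal E\le C\bar\pi^2$.

Given $(y,X)$, let $\omega$ be Bernoulli with mean $w(X)$, and set $Z=(y,X,\omega)$. The functions $f=\omega(\eta_\theta-\eta_0)$, $\theta\in\Theta_k$, lie in a space of dimension at most $k+2$. The maps
$$T_Z(t)=\{\phi(y,\eta_0+t)-\phi(y,\eta_0)\}/C_\rho$$
are admissible. By Lemma A.4 and the definition of $\Gamma_k$,
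$$C_\rho Pg_f=\mathcal E(\theta),\qquad Pg_f^2\le C\mathcal E(\theta),\qquad P\tau(f)=\bar\pi^2(\theta)\le\Gamma_k\{C\mathcal E(\theta)+k/n\}.$$
Apply Lemma A.3 with $\lambda=c$ and $\kappa=c/\Gamma_k$, for a small $c$, and average over the $\omega_i$ by Jensen's inequality. It follows that
$$S_k=n\sup_{\theta\in\Theta_k}\big\{|L_n(\theta)-L_n(\theta_0)-\mathcal E(\theta)|-\tfrac12\mathcal E(\theta)\big\}$$
satisfies $\mathbb Ee^{cS_k}\le(e\Gamma_k)^{Ck}$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,
$$S_k\le C_1k\log(e\Gamma_k)+Cx\qquad\text{for all }k\le n. \tag{7}$$

Contamination changes any difference $L_n(\theta)-L_n(\theta')$ by at most $2M\epsilon$. On the event (7) we therefore have, for all $k\in\mathcal K$ and $\theta\in\Theta_k$,
$$\begin{aligned}\tfrac12\mathcal E(\widehat\theta_{\widehat k})&\le L_n(\widehat\theta_{\widehat k})-L_n(\theta_0)+\mathrm{pen}(\widehat k)+Cx/n\\&\le L_n(\theta)-L_n(\theta_0)+\mathrm{pen}(k)+2M\epsilon+n^{-2}+Cx/n\\&\le\tfrac32\mathcal E(\theta)+2\,\mathrm{pen}(k)+2M\epsilon+Cx/n.\end{aligned}$$
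This proves (b). Part (a) is the case $\mathcal K=\{k\}$ with $\mathrm{pen}(k)=C_1k\log(e\Gamma_k)/n$. The event (7) does not depend on the choice of minimizers. $\square$

*Proof of Proposition 3.2.* (a) Let $\ell=\ell(n/k)$. By right continuity, $\mathbb E[w\mathbf 1\{|\eta_0|>\ell\}]\le e^\ell k/n$. Using (6) where $|\eta_0|\le\ell$, we get $\bar\pi^2\le Ce^{2\ell}\pi^2+e^\ell k/n$. Hence $\Gamma_k\le Ce^{2\ell}$.

(b) The variable $f=\eta_\theta-\eta_0$ is normal, possibly constant. Let $s^2=\mathbb Ef^2>0$. Either its standard deviation or the modulus of its mean is at least $s/\sqrt2$. In both cases, bounding the density gives $\mathbb P(|f|\le\delta s)\le2\delta$ for $\delta\le1/4$.

Take $\delta=w_0/8$, and $b$ such that $\mathbb P(|\eta_0|>b)\le w_0/4$. Then $\mathbb E[w\mathbf 1\{|\eta_0|\le b,\ |f|>\delta s\}]\ge w_0/2$. By (6), $\pi^2\ge c\min(1,s^2)\ge c\bar\pi^2$. $\square$

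*Proof of Corollary 3.4.* The Cauchy–Schwarz inequality gives $a_k=O(k^{-2r})$, and (a) and (b) follow from the two preceding results.

For (c), Markov's inequality gives $\ell(n)\le t^{-1}\log n+O(1)$ for every $t>0$, so $\ell(n)=o(\log n)$. The BIC penalty therefore meets the condition of Theorem 3.1(b) for large $n$. Evaluate the bound at $k\asymp(n/\log n)^{1/(2r+1)}$. $\square$

### A.3 Proof of Theorem 3.3

We build order $k$ blocks of covariate values, each with three parameters of its own. In a block, a few observations at *anchors* produce a concave objective. Observations at *guards* confine the parameters to a polygon inscribed in a level curve of that objective. If a guard is missing from the sample, leaving the polygon strictly lowers the loss.

Constants may now depend on $\rho$ and $H$. Put
$$u=n/k,\qquad\ell=\ell(u),\qquad\delta=u^{-1/4},\qquad N=\lceil e^{\ell/40}\rceil,\qquad\mu=\ell/160.$$
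All assertions are for $u$ sufficiently large. Since $H$ has unbounded support, $\ell\to\infty$ as $u\to\infty$. Also $\ell\le\log u$, so $N\le2u^{1/40}$.

By the definition of $\ell$, there is $B<\infty$ such that $W=\{t:\ell/2<|t|\le B\}$ has $H(W)\ge e^{\ell/2}/u$. There is also a point $t_*$, depending only on $H$, such that $U=[t_*-\delta,t_*+\delta]$ has $H(U)\ge c\delta$. To find it, repeatedly bisect an interval of positive mass and keep a heavier half.

*Step 1. A concave profile.* The function $h'$ is positive, continuous and integrable, so it is not nondecreasing. By A4, there is an open interval $I$ on which $h''\le-c$.

Choose an integer $p>e^{t_*}$ and let $\varphi(\lambda)=h(t_*+\lambda)+p\,h(-t_*-\lambda)$. Its derivative has the sign of $\lambda-\lambda_0$, where $\lambda_0=\log p-t_*>0$. Choose a compact interval $\Lambda\subset(0,\infty)$ with $\lambda_0$ in its interior, and an open square $Q\subset\mathbb R^2$ with centre $s^*$, such that $t_*+\lambda s_i\in I$ for $\lambda\in\Lambda$, $s\in Q$ and $i=1,2$. Then choose an integer $m$ with $m\varphi\ge m\varphi(\lambda_0)+2M$ outside $\Lambda$. None of these choices depends on $n$ or $k$.

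Define
$$\Phi(\lambda,z_1,z_2)=m\varphi(\lambda)+h(t_*+z_1)+h(t_*+z_2),\qquad\Phi^*(s)=\min_{\lambda\in\Lambda}\Phi(\lambda,\lambda s),$$
and $\Phi_0=\Phi^*(s^*)$. Since $0<h<M$,
$$\Phi(\lambda,z_1,z_2)>\Phi_0\qquad\text{whenever }\lambda\notin\Lambda. \tag{8}$$
The function $\Phi^*$ is Lipschitz on $\mathbb R^2$ and strictly increasing in each coordinate. Moreover $\Phi^*(s)+c\|s\|^2$ is concave on $Q$, being a minimum of concave functions.

*Step 2. A polygon.* By the intermediate value theorem, every vertical line near $s^*$ meets the level set $\{\Phi^*=\Phi_0\}$ inside a fixed compact subset of $Q$. Choose $N$ such points with mutual distances at least $c/N$.

By strict concavity, they are the vertices $v_1,\dots,v_N$, in cyclic order, of a convex polygon $\Pi$ on which $\Phi^*\ge\Phi_0$. Let $g_j$ be the signed distance to the line through $v_j$ and $v_{j+1}$, negative inside $\Pi$. Write $g_j(s)=\langle\mathbf g_j,(1,s)\rangle$ with $\mathbf g_j\in\mathbb R^3$.

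Every triangle formed by three vertices has all its altitudes at least $cN^{-2}$. Indeed, the smallest altitude has its foot $q$ on the longest side, say $[v,v']$. If that altitude is less than half the minimal distance between vertices, then
$$\Phi^*(q)-\Phi_0\ge c\|q-v\|\,\|q-v'\|\ge cN^{-2},$$
and the Lipschitz property gives the claim. Thus $g_l(v_j)\le-cN^{-2}$ for $l\ne j-1,j$.

Let $v_j'=v_j+c'N^{-2}(v_j-v_{j-1})$ with $c'$ small. Then $v_j'\in Q$, $g_{j-1}(v_j')=0$, and $g_l(v_j')<0$ for $l\ne j-1,j$. Strong concavity along this line gives $\Phi^*(v_j')\le\Phi_0-cN^{-4}$. Moving $v_j'$ slightly towards an interior point of $\Pi$, we obtain $s^{(j)}$ with
$$g_l(s^{(j)})<0\quad(l\ne j),\qquad\Phi^*(s^{(j)})\le\Phi_0-4\Delta,\qquad\Delta:=cN^{-4}\ge c''u^{-1/10}. \tag{9}$$
Put $z^{(j)}=\lambda_j(1,s^{(j)})$, where $\lambda_j\in\Lambda$ attains the minimum defining $\Phi^*(s^{(j)})$.

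The function $\max_lg_l$ is continuous, positive outside $\Pi$, and tends to infinity at infinity. It is therefore bounded away from zero on the closed set $\{\Phi^*\le\Phi_0-2\Delta\}$. We can thus choose $R$ so large that
$$n\,h\big(R\langle\mathbf g_l,z^{(j)}\rangle+1+2B\big)\le\Delta/2\qquad(l\ne j), \tag{10}$$
$$R\lambda\max_lg_l(s)\ge1+2B\qquad\text{if }\lambda\in\Lambda\text{ and }\Phi^*(s)\le\Phi_0-2\Delta. \tag{11}$$

*Step 3. The covariates.* Let $K=\lfloor k/6\rfloor$. Choose orthonormal functions $e_{b,i}\in\mathcal M_k$, for $b\le K$ and $i=0,1,2$, orthogonal to $\beta_0$. Block $b$ has three anchors, numbered $0,1,2$, and $N$ guards.

Draw $T\sim H$ and give it at most one mark. Conditionally on $T$, each anchor is chosen with probability $\mathbf 1_U(T)/(nH(U))$, and each guard with probability $\mu\mathbf 1_W(T)/(nH(W))$. The total conditional probability of a mark is at most
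$$Cu^{-3/4}+N\mu e^{-\ell/2}, \tag{12}$$
which tends to zero and in particular is at most $1/2$. Each anchor has probability $1/n$ and each guard has probability $\mu/n$.

If there is no mark, put $X=T\beta_0$. For a mark in block $b$, put
$$X=T\beta_0+\varrho\sum_{i=0}^2x_ie_{b,i}.$$
Here $x$ is the $i$th coordinate vector at anchor $i$, and $x=-\operatorname{sign}(T)R\,\mathbf g_l$ at guard $l$. Take $\varrho>0$ so small that $\varrho\|x\|\le1$ always. Then $\eta_0(X)=T$ and $\|X\|\le|T|+1$.

For $\theta\in\Theta_k$ let $\gamma=\langle\beta,\beta_0\rangle$ and $z_b=\varrho(\langle\beta,e_{b,i}\rangle)_i$. The fitted logit is $\alpha+\gamma T$ without a mark and $\alpha+\gamma T+\langle x,z_b\rangle$ in block $b$. Within $\Theta_k$, the vector $z_b$ can be changed freely without affecting the fit outside block $b$.

*Step 4. Two events.* Since $a_k=0$, Theorem 3.1 and Proposition 3.2 give $\pi^2(\widehat\theta_k)\le C\ell/u$ with probability at least $1-e^{-\ell}$.

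Fix two disjoint compact intervals of positive $H$-mass. On at least one of them, $|\alpha+(\gamma-1)t|\ge c(|\alpha|+|\gamma-1|)$ throughout. By (6), the unmarked covariates alone give $\pi^2(\theta)\ge c\min\{1,\alpha^2+(\gamma-1)^2\}$. Hence, with probability at least $1-e^{-\ell}$, every solution of (3) satisfies
$$|\widehat\alpha|+|\widehat\gamma-1|\le\delta. \tag{13}$$

Call a block *good* if the following hold.

1. Anchor 0 is observed exactly $m$ times with $y=0$ and $pm$ times with $y=1$. Anchors 1 and 2 are each observed exactly once, with $y=0$.
2. Every observation at its guards has $y=\mathbf 1\{T>0\}$.
3. At least one of its guards is not observed.

Each pair of an anchor and a label has probability at least $c/n$. The probability that an observation falls on an anchor of the block, or violates condition 2, is at most $(3+N\mu e^{-\ell/2})/n\le4/n$. With $m'=(p+1)m+2$, conditions 1 and 2 therefore hold with probability at least
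$$\binom n{m'}(c/n)^{m'}(1-4/n)^n\ge c'.$$

Given these two conditions, the other $n-m'$ observations are i.i.d. and hit each guard with the same probability $p'\le2\mu/n$. Let $Y$ count the unobserved guards. Then
$$\mathbb EY=N(1-p')^{n-m'}\ge Ne^{-4\mu}\ge1,\qquad\mathbb E\{Y(Y-1)\}\le N^2(1-2p')^{n-m'}\le(\mathbb EY)^2.$$
The second moment inequality gives $\mathbb P(Y>0)\ge1/2$.

Each block is thus good with probability at least some $c_1>0$. The fraction of good blocks lies in $[0,1]$, so it is at least $c_1/2$ with probability at least $c_1/2$. With probability at least $c_1/4$, this holds together with (13).

*Step 5. The error in a good block.* Assume (13), and let $b$ be a good block whose guard $j$ is unobserved. Keep all fitted parameters other than $z_b$ fixed.

At the anchors, $|\widehat\alpha+\widehat\gamma T-t_*|\le C\delta$. Their total loss therefore differs from $\Phi(z_b)$ by at most $C\delta\le\Delta/2$, uniformly in $z_b$. An observation at guard $l$ has loss $h(R\langle\mathbf g_l,z_b\rangle+o)\ge0$ for some $|o|\le1+2B$.

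By (9) and (10), the total loss of the block at $z_b=z^{(j)}$ is at most $\Phi_0-3\Delta$. Since $1/n\le\Delta/2$, condition (3) forces
$$\Phi(\widehat z_b)\le\Phi_0-2\Delta.$$
By (8), $\widehat z_b=\lambda(1,s)$ with $\lambda\in\Lambda$ and $\Phi^*(s)\le\Phi_0-2\Delta$. By (11), some guard $l$ has $R\langle\mathbf g_l,\widehat z_b\rangle\ge1+2B$.

At every covariate with that mark, the fitted logit is zero or has the sign opposite to $T$, while $|T|>1$. The block therefore contributes at least $\{F(1)-1/2\}^2\mu/n$ to $\pi^2$. Summing over good blocks gives $\pi^2\ge cK\mu/n\ge c'k\ell/n$, which proves (a).

*Step 6. A single distribution.* Choose $n_1<n_2<\cdots$ growing so fast that the quantities (12) sum to at most $1/2$. We also require that each $\mathcal M_{k_{n_j}}$ has room for its functions $e_{b,i}$, orthogonal to $\beta_0$ and to those of all earlier stages.

Give $T$ at most one mark from the union of all stages, with the conditional probabilities of Step 3. An observation is still unmarked with conditional probability at least $1/2$. Since all the $e_{b,i}$ are orthogonal, changing $z_b$ still affects only block $b$. Steps 4 and 5 therefore apply at every $n_j$, which proves (b). $\square$

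### A.4 Proof of Theorem 3.5

Constants may now depend on $\rho$, $w_0$ and the distribution of $\eta_0(X)$. We drop the index $n$ from $k_n$ and $\epsilon_n$. All the assertions below hold with probability tending to one.

Let $N=\lfloor\epsilon k\rfloor$ and $m=\lfloor n/k\rfloor$. Replace the last $Nm\le\epsilon n$ observations by $m$ copies of each of the last $N$, which we index by $j$. Put $f=\eta_\theta-\eta_0$ and $\|f\|_2^2=\mathbb Ef^2$. For the contaminated sample, write
$$n\{L_n(\theta)-L_n(\theta_0)\}=D_1(\theta)+D_2(\theta),$$
where $D_1$ comes from the untouched observations and $D_2$ from the copies. By (7) with $x=k$, Lemma A.4 and Proposition 3.2(b),
$$-Ck\le D_1(\theta)\le Cn\|f\|_2^2+Ck\qquad\text{for all }\theta\in\Theta_k. \tag{14}$$

We can write $f=a+\xi^{\mathsf T}v$, where $\xi=\xi(X)$ is standard normal in $\mathbb R^k$ and $(a,v)$ ranges over $\mathbb R^{k+1}$. The singular values of the $N\times k$ matrix with rows $\xi(X_j)$ lie within $\sqrt N+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $N/k\to0$, they lie in $[\sqrt k/2,2\sqrt k]$.

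For $0<s\le1$, there is consequently $\theta\in\Theta_k$ with $f(X_j)=s(2y_j-1)$ for all $j$ and $\|f\|_2^2\le4s^2\epsilon$. Let $b$ be as in the proof of Proposition 3.2(b). Since $h'$ is bounded away from zero on compact sets, Chebyshev's inequality gives
$$D_2(\theta)\le-csm\sum_jw(X_j)\mathbf 1\{|\eta_0(X_j)|\le b\}\le-c'sn\epsilon.$$
Take $s$ to be a small constant. By (14) and $k=o(n\epsilon)$, we have $D_1(\theta)+D_2(\theta)\le-cn\epsilon$. Then (3) and the lower bound in (14) give $D_2(\widehat\theta_k)\le-cn\epsilon/2$.

On the other hand, with $\widehat f=\eta_{\widehat\theta_k}-\eta_0$,
$$|D_2(\widehat\theta_k)|\le Cm\sum_j|\widehat f(X_j)|\le Cm\sqrt{Nk}\,\|\widehat f\|_2\le Cn\sqrt\epsilon\,\|\widehat f\|_2.$$
Hence $\|\widehat f\|_2^2\ge c\epsilon$, and Proposition 3.2(b) completes the proof. $\square$
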